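# Adaptive Semiparametric Estimation for Partially Linear Models: A Sharp Mixing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when one estimator of the nonparametric component of a partially linear model, at a given point, can attain both a parametric and a nonparametric rate. The design is fixed and quasi-uniform, and a root-$n$ estimator of the linear part is available. The errors have covariance matrices bounded by $\sigma^2I$ and strong mixing coefficients bounded by a nonincreasing sequence $\alpha_k$; both bounds are known. We prove that an estimator whose mean squared error is $O(n^{-1})$ at every finite series in a given smooth basis and $O((\log n/n)^{4/5})$ at every $C^2$ function, under all such errors, exists if and only if $k\alpha_k\to0$. Otherwise the parametric rate is incompatible even with consistency. For a known Hölder ball and a doubling sequence $\alpha_k$, we also give an exact criterion for trading one rate against the other. For smoothness two and $\alpha_k\asymp k^{-a}$, $0<a<1$, the best uniform rate on a fixed series model that is compatible with $(\log n/n)^{4/5}$ is $n^{-4/(5-a)}$.

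*Key words and phrases.* Partially linear model, adaptation, strong mixing, median of means, constrained risk.

## 1. Introduction

Partially linear models add an unknown smooth trend to a linear regression; Härdle, Liang and Gao (2000) survey the subject. We work with the fixed design model

$$Y_i=x_i^\top\beta+g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\beta\in\mathbb R^p$ and $0\le t_1<\dots<t_n\le1$. The target is $g(t)$ at a given $t\in[0,1]$, and accuracy is measured by the mean squared error (MSE).

Kernel smoothing gives the rate $n^{-4/5}$ for twice differentiable $g$. Least squares gives $n^{-1}$ if $g$ is known to be a combination of finitely many given functions. Wang and Lin set the goal of obtaining both rates without being told which case holds. They correct a series fit by a local factor, in the tradition of Hjort and Glad (1995) and Glad (1998). Their Theorem 3.1 expands the bias and variance for independent, identically distributed (i.i.d.) errors, under three limit conditions on the remainder of the series. Their rates require the bandwidth and the series length to be chosen from the unknown exponents in those conditions.

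For Gaussian noise, Lepski (1990) and Brown and Low (1996) showed that adaptation at a point costs a logarithmic factor in the maximal risk, and Lepski and Spokoiny (1997) found sharp constants. For dependent data, the closest positive result that we know is due to Bertin and Klutchnikoff (2016). They keep the logarithmic price in density estimation when the dependence coefficients decay like $\exp(-ck^b)$. Bertin, Fermin and Padrino (2025, 2026) treat regression with weakly dependent random designs. Delattre and Gaïffas (2010) allow polynomially mixing covariates with martingale difference errors, and Asin and Johannes (2016) consider integrated loss. These papers give sufficient conditions on the dependence. We know of no necessary and sufficient one for the property sought by Wang and Lin.

This paper supplies such a condition for errors with bounded covariance matrices. We replace the theorem of Wang and Lin by a finite sample bound that needs neither independence nor limit conditions on the remainder. Given a root-$n$ estimator of $\beta$, it yields their property, with a logarithm that cannot in general be removed, whenever the known mixing bound is $o(1/k)$. Under any other bound no estimator has the property. On a known Hölder ball, and under a doubling condition on the mixing bound, we then determine how much of the property survives. The cost of adaptation can be a power of $n$, even for uncorrelated errors, under which every linear estimator behaves as it does under independence.

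We do not use the expansions of Wang and Lin or reproduce their leading constants, and we claim the rate $n^{-1}$ only for finite series.

Several tools are borrowed. Medians of block means go back to Nemirovski and Yudin (1983); for mixing data see Lerasle and Oliveira (2011) and Lovas and Tukora (2026). Polynomial terms in deviation bounds under slow mixing are studied by Dedecker, Gouëzel and Merlevède (2016), and our proof of such a bound uses a squaring step like that of Hoffmann-Jørgensen (1974). Our comparison of bandwidths follows Lepski (1990) and the stagewise aggregation of Belomestny and Spokoiny (2007). We cap each correction, an idea related to the limited translation rules of Efron and Morris (1971).

Section 2 builds the estimator and Section 3 states the main results. Section 4 treats unknown variance and light tails, and Section 5 gives examples. Section 6 contains the proofs.

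## 2. The Estimation Procedure

Throughout, there is a constant $c_0\ge1$ such that $|x_i|\le c_0$, consecutive design points are at least $1/(c_0n)$ apart, and no gap in $0,t_1,\dots,t_n,1$ exceeds $c_0/n$. The quantile designs of Wang and Lin have this spacing.

Fix an integer $q\ge2$ and put $r=q+1$. Let $p_1,p_2,\dots\in C^q[0,1]$ be linearly independent, and let $V_M$ be the span of the first $M$, with $V_0=\{0\}$. A *finite series* is an element of some $V_M$. We identify a function with its vector of values at the design points when convenient, and write $\|v\|_n^2=n^{-1}\sum v(t_i)^2$.

The procedure takes an estimator $\hat\beta$, a noise bound $\sigma>0$, a bandwidth $h_0\in[n^{-1}e^{\sqrt{\log n}},1]$ and caps $D_1,D_2,\dots\ge0$. Put $Z_i=Y_i-x_i^\top\hat\beta$ and

$$h_j=2^{-j}h_0,\qquad K_j=16(j+1),\qquad m_j=\Big\lfloor\frac{nh_j}{rK_j}\Big\rfloor,\qquad 0\le j\le J,$$

where $J$ is the last index with $nh_J\ge e^{\sqrt{\log n}}$. For large $n$, $m_j\asymp nh_j/K_j$ uniformly in $j$.

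We first fit a series at each scale. Define the seminorm

$$b_j(f)=\inf_{\deg P\le q}\ \sup\{|f(u)-P(u)|:u\in[0,1],\ |u-t|\le c_0h_j\}.$$

Let $M_j$ be the largest $M\le1/h_j$ such that $\|\cdot\|_n$ is a norm on $V_M$ and

$$b_j(v)\le h_j^q\|v\|_n\quad\text{for all }v\in V_M.\tag{2.1}$$

It depends only on the design and the basis. Let $\Pi_j$ be the least squares projection on $V_{M_j}$. The initial estimator is $\tilde g_j=\Pi_jZ$.

Next we adjust it locally. Write $K=K_j$ and $m=m_j$. Take a window of $rKm$ consecutive indices containing that of a design point nearest to $t$. Given $z\in\mathbb R^n$ and one of the first $Km$ indices $i$ of the window, interpolate the points $(t_{i+lKm},z_{i+lKm})$, $0\le l\le q$, by a polynomial of degree at most $q$, and evaluate it at $t$. Average these values over $K$ consecutive groups of $m$ indices, obtaining $U_1(z),\dots,U_K(z)$. Let $A_j(z)$ be their lower median, and set

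$$T_j=\tilde g_j(t)+A_j(Z-\tilde g_j).\tag{2.2}$$

Finally we combine the scales. Put $\Lambda=(rc_0^2)^q$ and

$$\lambda_j=2^{4r+1}r\Lambda\,\sigma/\sqrt{m_j},\qquad \phi_j(z)=\operatorname{sign}(z)\min\{(|z|-\lambda_j)_+,D_j\}.$$

The estimator is $\hat g_n(t)=\xi_J$, where

$$\xi_0=T_0,\qquad \xi_j=\xi_{j-1}+\phi_j(T_j-\xi_{j-1}).\tag{2.3}$$

The cap $D_j$ limits the harm done when the errors imitate a feature of width $h_j$.

## 3. Asymptotic Behavior

Let $\ell=\lceil s\rceil-1$. The Hölder ball $H(s,L)$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\ell$ are bounded by $L$ and which satisfy $|g^{(\ell)}(u)-g^{(\ell)}(v)|\le L|u-v|^{s-\ell}$. Let $\alpha_1\ge\alpha_2\ge\cdots$ be numbers in $[0,1/4]$. We use three conditions.

(i) The errors belong to the class $\mathcal E$ of mean zero sequences such that $\operatorname{Var}(\sum a_i\varepsilon_i)\le\sigma^2\sum a_i^2$ for all finite sums, and

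$$|P(A\cap B)-P(A)P(B)|\le\alpha_k$$

whenever, for some $i$, the event $A$ is determined by $(\varepsilon_l)_{l\le i}$ and $B$ by $(\varepsilon_l)_{l\ge i+k}$.

(ii) For each $s\in(0,q]$ and $L>0$, $E|\hat\beta-\beta|^2=O(n^{-1}+n^{-2s})$, uniformly over $\beta$, $H(s,L)$ and $\mathcal E$.

(iii) $\alpha_k\le C\alpha_{2k}$ for some $C$ and all $k$.

Condition (i) covers all i.i.d. errors with mean zero and variance $\sigma^2$. It asks for no higher moment and no stationarity.

For $s\ge1/2$, condition (ii) is a uniform version of the root-$n$ condition of Wang and Lin. It holds for the least squares regression of $Y_{i+1}-Y_i$ on $x_{i+1}-x_i$ (Yatchew, 1997) if the Gram matrix of these differences has smallest eigenvalue at least $cn$. Indeed, the variance is then $O(n^{-1})$ and the squared bias is $O(\max_i|g(t_{i+1})-g(t_i)|^2)$.

Set

$$B_j=(1+r\Lambda)\max_{j\le l\le J}b_l(g-\Pi_lg),\qquad \bar D_j=\sum_{l=j}^JD_l,\qquad \pi_j=K_j^2\alpha_{m_j}^2+\alpha_{K_jm_j/8}.$$

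**Theorem 3.1** *Assume (i), and let $n$ exceed a number depending only on $q$. For every bounded $g$, every $\hat\beta$ and every $0\le j\le J$,*

$$MSE(\hat g_n(t))\le C\Big\{B_j^2+\max_{l<j}(B_l-D_{l+1})_+^2+\frac{\sigma^2(j+1)}{nh_j}+\sum_{l=1}^J\bar D_l^2\pi_l+E|\hat\beta-\beta|^2\Big\},\tag{3.1}$$

*where an empty maximum is zero. If $0<s\le q$, $M\le M_l$ for all $l\ge j$, and $g-v\in H(s,L)$ for some $v\in V_M$, then*

$$B_j\le C_1Lh_j^s.\tag{3.2}$$

*The constants $C$ and $C_1$ depend only on $q$ and $c_0$.*

With all caps zero and $j=0$, the bound is of order $L^2h_0^{2s}+\sigma^2/(nh_0)+E|\hat\beta-\beta|^2$, where $L$ measures the remainder of the series. For $s=2$, the first two terms are the counterparts of the leading terms of Wang and Lin. No mixing is needed for this. Under (ii), the rates $n^{-1}$ and $n^{-2s/(2s+1)}$ are therefore separately available for every $\alpha_k$. Mixing decides whether they can be had together.

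In the lower bounds below, an estimator is any measurable function of the data, and $\beta=0$ may be known.

**Theorem 3.2** (I) *Assume (i), (ii) and $k\alpha_k\to0$. Put $\omega_n=\sup_{k\ge\log n}k\alpha_k$ and choose $\Gamma_n\to\infty$ with $\Gamma_n^2\omega_n=O(1)$. Take $h_0=1$ and $D_j=\Gamma_n\sqrt{h_j}/j$. Then, uniformly over $\beta$ and $\mathcal E$,*

$$MSE(\hat g_n(t))=O(n^{-1})\quad\text{at every finite series},$$

$$\sup_{g\in H(s,L)}MSE(\hat g_n(t))=O\big((\log n/n)^{2s/(2s+1)}\big)\quad\text{for all }s\in(1/2,q],\ L>0.$$

(II) *Assume $\limsup k\alpha_k>0$. Let an estimator of $g(t)$ be consistent at every $g\in C^\infty[0,1]$ under every uncorrelated sequence in $\mathcal E$. Then there is an uncorrelated sequence in $\mathcal E$ under which $\limsup n\,MSE=\infty$ at $g=0$. For equidistant designs, both occurrences of "uncorrelated" may be replaced by "strictly stationary and uncorrelated".*

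(III) *Let the errors be i.i.d. $N(0,\sigma^2)$, and let the finite series be dense in $C^2[0,1]$. Suppose an estimator has $MSE=O(n^{-1})$ at every finite series. Then for each positive sequence $\delta_n\to0$ there is a fixed $g\in C^2[0,1]$ at which its MSE is not $O(\delta_n(\log n/n)^{4/5})$.*

The estimator in (I) uses no information about $s$, $L$ or the length of the series. Parts (I) and (II) give the equivalence stated in the abstract.

We now measure the trade-off. Fix $s\in(0,q]$, $L>0$ and $M\ge1$. Call a pair of positive sequences $(\rho_n,R_n)$ *attainable* if some estimator satisfies, uniformly over $\beta$ and $\mathcal E$,

$$\sup_{g\in V_M\cap H(s,L)}MSE=O(\rho_n),\qquad \sup_{g\in H(s,L)}MSE=O(R_n).$$

The estimator may depend on both classes and both rates.

**Theorem 3.3** *Assume (i)–(iii), and let $n^{-1}\le\rho_n\le n^{-\gamma}$ for some $\gamma>2s/(2s+1)$. Then $(\rho_n,R_n)$ is attainable if and only if, for some $C_0$ and all large $n$,*

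$$R_n\ge C_0^{-1}\Big(\frac{\log n}{n}\Big)^{2s/(2s+1)}\quad\text{and}\quad\sum_{C_0nR_n^{1/(2s)}\le k\le1/\rho_n}k^{2s-1}\alpha_k\le C_0n^{2s}\rho_n.\tag{3.3}$$

*Every attainable pair is attained by (2.3). Necessity requires neither (ii) nor (iii). It persists if $\mathcal E$ is restricted to uncorrelated sequences, and also to strictly stationary ones when the design is equidistant.*

**Corollary 3.1** *Assume (i) and (ii), with $\alpha_k\asymp k^{-a}$ and $a\ge0$. Let $\rho_n=n^{-\gamma}$, where $2s/(2s+1)<\gamma\le1$. The smallest attainable order of $R_n$ is*

$$(\log n/n)^{2s/(2s+1)}+n^{-2s\nu},$$

*where $n^{-\infty}=0$ and*

$$\nu=\begin{cases}\infty,& a<2s\text{ and }\gamma(2s+1-a)\le2s,\ \text{ or }\ \gamma<a=2s,\\[2pt] \max\{1-\gamma,\ (a-\gamma)/(a-2s)\},& a>2s,\\[2pt] 1-\gamma,&\text{otherwise.}\end{cases}$$

Three consequences deserve comment.

(A) The trade-off can be discontinuous. For $s=2$, the best $R_n$ is $(\log n/n)^{4/5}$ when $\gamma(5-a)\le4$, and $n^{-4(1-\gamma)}$ otherwise. The latter rate is already attained by $T_0$ with $h_0\asymp n^{\gamma-1}$. Beyond the threshold, no nonlinear rule improves on the ordinary balance between bias and variance.

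(B) For rough functions, summable mixing coefficients do not suffice. If $a>1$, $s<1/(2a)$ and $\rho_n=n^{-1}$, the best $R_n$ is $n^{-2s(a-1)/(a-2s)}$, which is polynomially slower than the minimax rate.

(C) For independent errors, (3.3) reduces to its first condition, which is that of Lepski and of Brown and Low. The second condition is the new obstruction. Theorem 3.2 (III) shows that the logarithm remains even when $g$ is held fixed, as it is in Wang and Lin.

## 4. Extension

For i.i.d. errors, the bound $\sigma$ need not be known and every smoothness up to $q$ can be covered.

**Theorem 4.1** *Fix $\beta$ and an i.i.d. error law with mean zero and unknown variance $\sigma^2\in(0,\infty)$. Assume the bound in (ii) for this $\beta$ and this law. Take $h_0=1$ and $D_j=\log n$, and replace $\sigma^2$ in $\lambda_j$ by*

$$\hat\sigma^2=\lfloor n/2\rfloor^{-1}\sum_{i\le n/2}(Y_{2i}-Y_{2i-1})^2.$$

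*Then the MSE is $O(n^{-1})$ at every finite series. It is $O((\log n/n)^{2s/(2s+1)})$ uniformly on $H(s,L)$, for all $s\in(0,q]$ and $L>0$.*

The obstruction in Theorem 3.3 does not come from heavy tails. Condition (3.3) stays necessary if $\mathcal E$ is restricted by $\sup_iEe^{|\varepsilon_i|}\le C(\sigma,L)$, for a suitable constant. The errors used for this version need not be uncorrelated. The argument follows the proof of Theorem 3.3.

## 5. Examples

The examples are analytic. We have run no simulations, and the constants in Section 2 are chosen for ease of proof. Conditions (i) and (ii) are assumed.

**Example 1.** Wang and Lin consider $g(u)=\sin(\pi u)$ and $g(u)=u^3$. Since we need no orthogonality, the basis can list all of $u^{k-1}$, $\sin(k\pi u)$ and $\cos(k\pi u)$, $k\ge1$. If $k\alpha_k\to0$, one estimator has MSE $O(n^{-1})$ at both functions and $O((\log n/n)^{4/5})$ at every $C^2$ function.

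**Example 2.** Let $s=2$ and $\alpha_k\asymp k^{-1/2}$. The pair $(n^{-8/9},(\log n/n)^{4/5})$ is attainable. Demanding $n^{-\gamma}$ on $V_M$, for any $\gamma\in(8/9,1]$, makes the rate on $H(2,L)$ slower than $n^{-4/9}$.

**Example 3.** If $\alpha_k\asymp1/k$, the pair $(n^{-1},(\log n/n)^{4/5})$ is attainable on each known ball $H(2,L)$. By Theorem 3.2 (II), no estimator attains it on all balls at once. If $\alpha_k\asymp\log(k+1)/k$, then (3.3) shows that the best $\rho_n$ compatible with $(\log n/n)^{4/5}$ on a known ball is $(\log n)^{1/4}/n$.

## 6. Proofs

Positive constants $c$ and $C$ may change from line to line. Write $\eta_j=A_j(\varepsilon)$, and note that $\lambda_j^2\asymp\sigma^2(j+1)/(nh_j)$.

Split the window at scale $j$ into consecutive blocks $I_1,\dots,I_{rK}$ of length $m$. Its design points lie within $c_0rKm/n\le c_0h_j$ of $t$, and the interpolation nodes are at least $Km/(c_0n)$ apart. Lagrange's formula gives

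$$U_k(z)=\frac1m\sum_{l=0}^q\ \sum_{i\in I_{k+lK}}\ell_iz_i,\qquad|\ell_i|\le\Lambda.$$

Each $U_k$ maps a polynomial of degree at most $q$ to its value at $t$. The median commutes with shifts and is 1-Lipschitz in the maximum norm. Hence

$$|A_j(f+z+\varepsilon)-f(t)-\eta_j|\le(1+r\Lambda)\{b_j(f)+\max_i|z_i|\}.\tag{6.1}$$

**Lemma 6.1** *For each $M$ there is $h(M)\in(0,1]$ such that, for all large $n$, $h_j\le h(M)$ implies $M_j\ge M$.*

**Proof.** By comparison with Riemann sums, $\|v\|_n^2\ge(2c_0)^{-1}\int_0^1v^2$ on $V_M$ for large $n$. The $q$th derivatives on the $L_2$ unit sphere of $V_M$ are equicontinuous. Taylor's formula thus gives $b_j(v)=o(h_j^q)$ uniformly on this sphere as $h_j\to0$, and (2.1) follows. ∎

**Lemma 6.2** *Under (i), $E\eta_j^2\le\lambda_j^2$, and for $y\ge1$,*

$$P(|\eta_j|>y\lambda_j)\le C(16^{-j}y^{-4}+\pi_j).$$

**Proof.** At least $K/2$ of the $U_k(\varepsilon)$ have modulus at least $|\eta_j|$. Thus $E\eta_j^2\le(2/K)\sum EU_k(\varepsilon)^2\le2r\Lambda^2\sigma^2/m\le\lambda_j^2$.

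Call a block $I$ *bad* if $|m^{-1}\sum_{i\in I}\ell_i\varepsilon_i|>y\lambda_j/r$. By Chebyshev's inequality this has probability at most $\theta=2^{-8r-2}y^{-2}$. Put $d=K/8=2(j+1)$, and let $P_1$ be the probability that at least $d$ blocks are bad.

There are $4rd$ blocks of each parity. Let $\chi_1,\chi_2,\dots$ indicate which blocks of one parity are bad. They are separated by $m$ indices, so

$$E\big|P(\chi_k=1\mid\chi_1,\dots,\chi_{k-1})-P(\chi_k=1)\big|\le2\alpha_m.$$

By telescoping, their joint law is within $8rd\alpha_m$ of the product of its marginals in total variation. Under the product law, at least $d/2$ of them equal one with probability at most $2^{4rd}\theta^{d/2}=(2y)^{-d}$. Therefore

$$P_1\le2\{(2y)^{-d}+8rd\alpha_m\}.$$

If $|\eta_j|>y\lambda_j$, at least $K/2=4d$ blocks are bad, because distinct $U_k$ use distinct blocks. Group the blocks into $8r$ consecutive runs of $d$. The first run preceded by at least $d$ bad blocks is preceded by fewer than $2d$, so it is followed by at least $d$. For a given run, these two events concern errors separated by $dm$ indices, and each has probability at most $P_1$. Consequently

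$$P(|\eta_j|>y\lambda_j)\le8r(P_1^2+\alpha_{dm}).$$

It remains to note that $(2y)^{-2d}\le16^{-j}y^{-4}$. ∎

**Proof of Theorem 3.1** Let $z_i=x_i^\top(\beta-\hat\beta)$ and

$$W=(1+r\Lambda)\{2\max_i|z_i|+\max_lh_l^q\|\Pi_l\varepsilon\|_n\}.$$

Since $E\|\Pi_l\varepsilon\|_n^2\le\sigma^2M_l/n\le\sigma^2/(nh_l)$, we have

$$EW^2\le C(E|\hat\beta-\beta|^2+\sigma^2/n).$$

Put $u_l=T_l-g(t)$. Apply (6.1) with $f=g-\tilde g_l$, and apply (2.1) to $\Pi_lz$ and $\Pi_l\varepsilon$. This gives

$$|u_l-\eta_l|\le B_l+W.\tag{6.2}$$

The errors $e_l=\xi_l-g(t)$ satisfy $e_0=u_0$ and $e_l=F_l(e_{l-1},u_l)$, where $F_l(e,u)=e+\phi_l(u-e)$. Either $|e_l-u_l|\le\lambda_l$, or $e_l$ is obtained by moving $e_{l-1}$ a distance $D_l$ towards $u_l$ without passing it. In both cases

$$|e_l|\le\max\{|u_l|+\lambda_l,\ |e_{l-1}|-D_l\}.$$

Induction and (6.2) yield

$$|e_j|\le G:=B_j+\max_{l<j}(B_l-D_{l+1})_++W+\sum_{l\le j}(|\eta_l|+\lambda_l).$$

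The map $F_l$ is odd and nondecreasing in both arguments. Let $l>j$, and suppose $|e_{l-1}|\le v$ with $v\ge G$. Then $|u_l|\le v+|\eta_l|$ by (6.2), so $|e_l|\le F_l(v,v+|\eta_l|)=v+\phi_l(|\eta_l|)$. We conclude that

$$|\hat g_n(t)-g(t)|\le G+S,\qquad S=\sum_{l=1}^J\phi_l(|\eta_l|).\tag{6.3}$$

This inequality is pathwise and holds for any nonnegative thresholds. By Lemma 6.2, the last sum in $G$ has $L_2$ norm at most $2\sum_{l\le j}\lambda_l\le C\lambda_j$.

To bound $S$, set $y_l=\max\{1,(16^l\pi_l)^{-1/4}\}$, with $y_l=\infty$ if $\pi_l=0$. Let $E_l=\{|\eta_l|>y_l\lambda_l\}$. Lemma 6.2 gives $P(E_l)\le C\pi_l$ and

$$E\big[\phi_l(|\eta_l|)^21_{E_l^c}\big]\le2\lambda_l^2\int_1^{y_l}(y-1)P(|\eta_l|>y\lambda_l)\,dy\le C16^{-l}\lambda_l^2.$$

By considering the first $l$ for which $E_l$ occurs, we see that $(\sum D_l1_{E_l})^2\le\sum\bar D_l^21_{E_l}$. Also $\sum4^{-l}\lambda_l\le C\lambda_0$. Minkowski's inequality now gives

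$$ES^2\le C\Big(\lambda_0^2+\sum_l\bar D_l^2\pi_l\Big),$$

which proves (3.1).

For (3.2), write $f=g-v$. If $l\ge j$, then $g-\Pi_lg=f-\Pi_lf$. Taylor's formula gives $b_l(f)\le L(c_0h_l)^s$, and (2.1) gives $b_l(\Pi_lf)\le Lh_l^q$. ∎

The lower bounds use errors that occasionally imitate a regression function. Fix $\psi\in C^\infty(\mathbb R)$ with $0\le\psi\le1$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. A *level* $l$ consists of a sample size $n_l$, a real length $N_l\in[1,n_l]$, a height $\Delta_l>0$ and a weight $\mu_l\ge0$. Write

$$w_l=\frac{N_l}{2c_0n_l},\qquad f_{l,u}(x)=\Delta_l\,\psi\Big(\frac{x-u}{w_l}\Big).$$

Subscripts on $P$ and $E$ indicate the regression function, and $\beta=0$.

**Lemma 6.3** *Let finitely or countably many levels satisfy*

$$6\sum_{l:N_l\ge k}\mu_l\le\alpha_k\quad(k\ge1),\qquad\sum_l\mu_lN_l\Delta_l^2\le\sigma^2/4.\tag{6.4}$$

*There is an uncorrelated sequence in $\mathcal E$, strictly stationary for equidistant designs, with the following property. Let $\hat g$ be an estimator at sample size $n$, and let $\mathcal L$ be a set of levels with $n_l=n$ and*

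$$Q_l:=\frac1{w_l}\int_{|u-t|\le w_l/2}P_{f_{l,u}}(\hat g\ge\Delta_l/2)\,du\ge\frac12.$$

*Then $E_0\hat g^2\ge\frac1{64}\sum_{l\in\mathcal L}\mu_l\Delta_l^2$.*

**Proof.** Start with i.i.d. $N(0,\sigma^2/2)$ variables indexed by $\mathbb Z$. Independently for each level, extend the design of size $n_l$ to all $i\in\mathbb Z$ in steps of $1/n_l$, and draw a Poisson process on $\mathbb R$ of intensity $\mu_l/w_l$.

For a point $u$ of this process, let $I=\{i:|t_i-u|\le w_l\}$ and $v=(f_{l,u}(t_i))_{i\in I}$. Add to the coordinates in $I$ an independent random vector, called a *shot*. It equals $v$ or $-v$ with probability $1/4$ each. With probability $1/2$ it is a centered Gaussian vector with covariance $|v|^2\mathrm{Id}-vv^\top$.

The number of shots covering a given index has mean $2\sum\mu_l\le1/12$, so the resulting sequence $\varepsilon$ is well defined. It is strictly stationary for equidistant designs.

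A shot has mean zero and covariance $\frac12|v|^2\mathrm{Id}$, and $|I|\le N_l+1\le2N_l$. By Campbell's formula the $\varepsilon_i$ are centered and uncorrelated, with

$$\operatorname{Var}\varepsilon_i\le\sigma^2/2+2\sum_l\mu_lN_l\Delta_l^2\le\sigma^2.$$

A shot covering both $i$ and $i+k$ has $N_l\ge k$. Such a shot occurs with probability at most $2\sum_{N_l\ge k}\mu_l$. After all of them are removed, the coordinates up to $i$ are independent of those from $i+k$ on. The mixing coefficient at lag $k$ is therefore at most three times that probability, and $\varepsilon\in\mathcal E$.

Call a shot *special* if its level is in $\mathcal L$, its type is $+v$, and $|u-t|\le w_l/2$. The number of special shots is Poisson with mean $\mu=\sum_{\mathcal L}\mu_l/4\le1/4$. They are independent of the sequence $\varepsilon^\circ$ formed without them. Restricting to the event that there is exactly one, we get

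$$E_0\hat g^2\ge\sum_{l\in\mathcal L}\frac{\mu_l}{4w_l}\,\frac{\Delta_l^2}4\int_{|u-t|\le w_l/2}e^{-\mu}P\{\hat g(f_{l,u}+\varepsilon^\circ)\ge\Delta_l/2\}\,du.$$

The integrand is the probability that $\hat g(f_{l,u}+\varepsilon)\ge\Delta_l/2$ and no special shot occurs. It is thus at least $P_{f_{l,u}}(\hat g\ge\Delta_l/2)-\mu$. Since $Q_l-\mu\ge1/4$, the claim follows. ∎

There is $c_1=c_1(s,L)>0$ such that $c_1w^s\psi((\cdot-u)/w)\in H(s,L)$ for all $w\le1$ and all $u$. The next lemma is the argument of Brown and Low (1996).

**Lemma 6.4** *Let the errors be i.i.d. $N(0,\sigma^2)$, and let an estimator have $MSE=O(n^{-\gamma})$ at $g_0$, where $\gamma>2s/(2s+1)$. For each $L>0$, its maximal MSE over $g_0+(H(s,L)\cap C^\infty)$ is at least $c(\log n/n)^{2s/(2s+1)}$ for large $n$.*

**Proof.** By translation we may take $g_0=0$. Let $w=(\epsilon\log n/n)^{1/(2s+1)}$ and $f=c_1w^s\psi((\cdot-t)/w)$. Then $\sum f(t_i)^2\le C\epsilon\log n$. The Cauchy–Schwarz inequality gives

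$$|E_f\hat g|\le(E_0\hat g^2)^{1/2}\exp\Big\{\frac{\sum f(t_i)^2}{2\sigma^2}\Big\}=O(n^{-\gamma/2+C\epsilon}).$$

For small $\epsilon$ this is $o(w^s)$, whereas $f(t)=c_1w^s$. ∎

**Proof of Theorem 3.2** (I) For large $n$, we have $m_l\ge\log n$ and $K_l^4\le nh_l$ for all $l\le J$. Hence $\pi_l\le C\omega_n/(nh_l)$. Since $\bar D_l\le CD_l$,

$$\sum_l\bar D_l^2\pi_l\le\frac{C\Gamma_n^2\omega_n}{n}\sum_l l^{-2}=O(n^{-1}).$$

Let $g\in H(s,L)$ with $1/2<s\le q$. The sequence $(l+1)h_l^{s-1/2}$ is bounded and $\Gamma_n\to\infty$. So (3.2) with $M=0$ gives $B_l\le D_{l+1}$ for all $l$ once $n$ is large. Apply (3.1) with $h_j\asymp(\log n/n)^{1/(2s+1)}$ to obtain the nonparametric rate.

If $g\in V_M$, then $g$ lies in some $H(q,L)$, so again $B_l\le D_{l+1}$ for large $n$. Fix $j$ with $h_j\le h(M)$. By Lemma 6.1, $B_j=0$ for large $n$, and (3.1) gives $O(n^{-1})$.

(II) Choose $\epsilon>0$ such that $\alpha_k\ge\epsilon/k$ for infinitely many $k$. We select increasing $n_l\ge4^l$, $l\ge1$, among these integers, and put

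$$N_l=4^{-l}n_l,\qquad\mu_l=\frac{\epsilon2^{-l}}{6n_l},\qquad\Delta_l^2=\frac{3\sigma^2}{2\epsilon}4^l.$$

Then $6\mu_l\le2^{-l}\alpha_{n_l}$ and $\mu_lN_l\Delta_l^2=2^{-l}\sigma^2/4$. Thus (6.4) holds for the whole family and for every subfamily. The functions $f_{l,u}$ do not depend on $n_l$, and $f_{l,u}(t)=\Delta_l$ when $|u-t|\le w_l/2$.

Suppose $n_1,\dots,n_{l-1}$ have been chosen. The estimator is consistent under the errors built from these levels alone. By dominated convergence, we can choose $n_l$ so large that $Q_l\ge3/4$ under those errors, and also $3\mu_l/w_l\le2^{-l-2}$.

Now use all the levels. For $l'\ge l$, a shot of level $l'$ can touch the indices $1,\dots,n_l$ only if its center is in $[-w_{l'},1+w_{l'}]$. The probability that any such shot occurs is at most $\sum_{l'\ge l}3\mu_{l'}/w_{l'}\le1/4$. Hence $Q_l\ge1/2$ under the full sequence. Lemma 6.3 gives, at sample size $n_l$,

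$$n_lE_0\hat g^2\ge n_l\mu_l\Delta_l^2/64=2^l\sigma^2/256\to\infty.$$

(III) We use the usual uniform boundedness argument. If the assertion fails, $C^2[0,1]$ is the union of the sets

$$\mathcal F_k=\{g:MSE\le k\delta_n(\log n/n)^{4/5}\text{ for all }n\ge k\}.$$

They are closed, by Fatou's lemma and the continuity of the Gaussian density in its mean. By Baire's theorem, one of them contains a ball, and by density we may center it at a finite series $g_0$. This contradicts Lemma 6.4 with $s=2$, $\gamma=1$ and small $L$. ∎

**Proof of Theorem 3.3** Put $\bar h=R_n^{1/(2s)}$.

*Sufficiency.* Take $h_0=\min\{h(M),1/(n\rho_n)\}$, so that $1/(nh_0)\asymp\rho_n$. Let $j_*$ be the largest $j\ge1$ with $h_j\ge64rC_0\bar h$, or zero if there is none. By the first part of (3.3), $j_*\le J$ for large $n$. Set $D_l=C_1Lh_{l-1}^s$ for $l\le j_*$, and $D_l=0$ otherwise.

For $1\le l\le j_*$, the integer $d_l=K_lm_l/8$ lies between $nh_l/(16r)$ and $nh_l/(8r)$. The intervals $(d_l/2,d_l]$ therefore lie in the range of the sum in (3.3) and have bounded overlap. Since $\alpha_k$ is nonincreasing,

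$$\sum_{l=1}^{j_*}h_l^{2s}\alpha_{d_l}\le C\rho_n.\tag{6.5}$$

In particular $\alpha_{d_l}\le C\rho_n/R_n$, which is bounded by a negative power of $n$. By (iii), $\alpha_{m_l}\le CK_l^b\alpha_{d_l}$ for some $b$, while $K_l\le C\log n$. Hence $\pi_l\le C\alpha_{d_l}$. As $\bar D_l\le Ch_l^s$, (6.5) gives $\sum\bar D_l^2\pi_l=O(\rho_n)$.

On $V_M\cap H(s,L)$, use (3.1) with $j=0$. Here $B_0=0$ by Lemma 6.1. This set is bounded in a finite dimensional space, so it lies in some $H(q,L')$, and (ii) gives $E|\hat\beta-\beta|^2=O(n^{-1})$. The risk is $O(\rho_n)$.

On $H(s,L)$, use (3.1) with $j=j_*$. The second term vanishes by (3.2), and $B_{j_*}^2=O(R_n)$ because $h_{j_*}\le C\bar h$. The third term is $O(\rho_n)$ if $j_*=0$, and $O(\log n/(n\bar h))$ otherwise. The last term is $O(n^{-1}+n^{-2s})$. All of these are $O(R_n)$, by the first part of (3.3).

*Necessity.* Let the two maximal risks be at most $C_*\rho_n$ and $C_*R_n$ for large $n$. Lemma 6.4 gives the first part of (3.3), so $n\bar h\to\infty$. Put

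$$\epsilon=\min\{1,\sigma^2/(260C_*)\},\qquad C_2=2c_0(8C_*/c_1^2)^{1/(2s)},\qquad C_3=2C_2/\epsilon.$$

If $C_3n\bar h>1/\rho_n$, the sum in (3.3) is empty for $C_0\ge C_3$. Suppose otherwise.

Define levels with $n_l=n$, $N_l=2^{-l}\epsilon/\rho_n$ and $\Delta_l=c_1w_l^s$. Keep those $l=0,\dots,l_*$ for which $N_l\ge C_2n\bar h$; there is at least one. Then $f_{l,u}\in H(s,L)$ and $\Delta_l^2\ge8C_*R_n$. Markov's inequality gives $Q_l\ge1/2$ under every sequence in the error class.

Write $a_l=\alpha_{\lceil N_l\rceil}$ and $a_{-1}=0$. We claim that

$$\frac16\sum_{l=0}^{l_*}(a_l-a_{l-1})\Delta_l^2\le65C_*\rho_n.\tag{6.6}$$

If not, choose $\kappa\in(0,1)$ so that the weights $\mu_l=\kappa(a_l-a_{l-1})/6$ satisfy $\sum\mu_l\Delta_l^2=65C_*\rho_n$. The first condition in (6.4) holds by telescoping. The second holds because $65C_*\rho_nN_0\le\sigma^2/4$. Lemma 6.3 then gives $E_0\hat g^2>C_*\rho_n$, a contradiction.

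Since $\Delta_{l+1}^2=4^{-s}\Delta_l^2$, summation by parts in (6.6) gives

$$\sum_{l=0}^{l_*}N_l^{2s}a_l\le Cn^{2s}\rho_n.$$

By monotonicity, the integers in $[N_l,N_{l-1})$ contribute at most $CN_l^{2s}a_l$ to the sum in (3.3). Those in $[N_0,1/\rho_n]$ contribute at most $CN_0^{2s}a_0$. These ranges cover $[C_3n\bar h,1/\rho_n]$, because $N_{l_*}<2C_2n\bar h$. Thus (3.3) holds for large $C_0$. Only i.i.d. Gaussian errors and the errors of Lemma 6.3 were used. ∎

For the light-tailed version in Section 4, replace the Gaussian shots in Lemma 6.3 by zero. This decreases the covariance matrices in the positive semidefinite order, and the mixing and risk bounds are unaffected. In the proof just given, $\Delta_l\le L$. Hence $|\varepsilon_i|$ is at most the modulus of a $N(0,\sigma^2/2)$ variable plus $L$ times an independent Poisson variable of mean at most $1/12$. This bounds $Ee^{|\varepsilon_i|}$.

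**Proof of Corollary 3.1** Put $k_n=nR_n^{1/(2s)}$. The second part of (3.3) asks that the sum of $k^{2s-a-1}$ over $C_0k_n\le k\le n^\gamma$ be $O(n^{2s-\gamma})$. It holds with an empty sum when $k_n\ge cn^\gamma$, that is, when $R_n\ge c'n^{-2s(1-\gamma)}$.

Along a subsequence with $k_n=o(n^\gamma)$ and $k_n\to\infty$, the sum has exact order $n^{\gamma(2s-a)}$, $\log(n^\gamma/k_n)$ or $k_n^{2s-a}$, according as $a<2s$, $a=2s$ or $a>2s$. These are $O(n^{2s-\gamma})$ exactly when, respectively,

$$\gamma(2s+1-a)\le2s,\qquad\gamma<2s,\qquad k_n\ge cn^{(\gamma-2s)/(a-2s)}.$$

Together with the first part of (3.3), this gives the stated order. ∎

**Proof of Theorem 4.1** On a given Hölder ball, the differences $Y_{2i}-Y_{2i-1}$ are independent and have uniformly bounded means. Their squares are therefore uniformly integrable, with expectations at least $2\sigma^2$. Truncate the squares at a fixed level that keeps each expectation above $3\sigma^2/2$. Hoeffding's inequality gives $P(\hat\sigma<\sigma)\le e^{-cn}$. Also $E\hat\sigma^2=O(1)$.

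Apply the pathwise bound (6.3) with the estimated thresholds. Their sum up to $j$ has $L_2$ norm $O(\lambda_j)$. On $\{\hat\sigma\ge\sigma\}$, the sum $S$ is at most its value with the true $\sigma$, and otherwise $S\le J\log n$. For independent errors we may take $\pi_l=0$. Hence (3.1) holds, with constants depending on $\beta$, the error law and the ball, and with an additional term $O(e^{-cn}\log^4n)$.

Finally, $B_l\le C_1L\le\log n$ for large $n$. The choices of $j$ in the proof of Theorem 3.2 (I) give both rates. ∎

## References

Asin, N. and Johannes, J. (2016), Adaptive non-parametric estimation in the presence of dependence, arXiv:1602.00531.

Belomestny, D. and Spokoiny, V. (2007), Spatial aggregation of local likelihood estimates with applications to classification, *Ann. Statist.*, **35**, 2287-2311.

Bertin, K., Fermin, L. and Padrino, M. (2025), Adaptive estimation in regression models for weakly dependent data and explanatory variable with known density, arXiv:2507.11725.

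Bertin, K., Fermin, L. and Padrino, M. (2026), Adaptive estimation in regression models for weakly dependent data and explanatory variables with unknown density, arXiv:2611.37593.

Bertin, K. and Klutchnikoff, N. (2016), Pointwise adaptive estimation of the marginal density of a weakly dependent process, arXiv:1604.00039.

Brown, L. D. and Low, M. G. (1996), A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.*, **24**, 2524-2535.

Dedecker, J., Gouëzel, S. and Merlevède, F. (2016), Large and moderate deviations for bounded functions of slowly mixing Markov chains, arXiv:1607.06224.

Delattre, S. and Gaïffas, S. (2010), Nonparametric regression with martingale increment errors, arXiv:1010.6209.

Efron, B. and Morris, C. (1971), Limiting the risk of Bayes and empirical Bayes estimators, Part I: the Bayes case, *J. Amer. Statist. Assoc.*, **66**, 807-815.

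Glad, I. K. (1998), Parametrically guided non-parametric regression, *Scand. J. Statist.*, **25**, 649-668.

Härdle, W., Liang, H. and Gao, J. (2000), *Partially Linear Models* (Physica-Verlag, Heidelberg).

Hjort, N. L. and Glad, I. K. (1995), Nonparametric density estimation with a parametric start, *Ann. Statist.*, **23**, 882-904.

Hoffmann-Jørgensen, J. (1974), Sums of independent Banach space valued random variables, *Studia Math.*, **52**, 159-186.

Lepski, O. V. (1990), On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.*, **35**, 454-466.

Lepski, O. V. and Spokoiny, V. G. (1997), Optimal pointwise adaptive methods in nonparametric estimation, *Ann. Statist.*, **25**, 2512-2546.

Lerasle, M. and Oliveira, R. I. (2011), Robust empirical mean estimators, arXiv:1112.3914.

Lovas, A. and Tukora, M. (2026), Robust nonparametric methods for α-mixing sequences via median-of-means, arXiv:2610.15974.

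Nemirovski, A. S. and Yudin, D. B. (1983), *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York).

Wang, K. and Lin, L., An adaptive semiparametric estimation for partially linear models, manuscript, Shandong University.

Yatchew, A. (1997), An elementary estimator of the partial linear model, *Econom. Lett.*, **57**, 135-143.
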